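# Rigidity and lower bounds for the orthogonal regularization of deep projective priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic orthogonal regularization (SOR) trains a network $P$ to make its output $P(z)$ orthogonal to its residual $z-P(z)$. We study how far this objective can be pushed. For feedforward networks built from affine maps and ReLU, leaky ReLU, ELU, sigmoid, tanh or softplus activations, we prove that a zero SOR loss forces $P$ to be firmly nonexpansive on the cube of images. Its fixed points in the cube then form a convex set. We next consider continuous projections onto homogeneous models of $\mathbb R^n$ with at most $N$ affine pieces on each segment and worst-case orthogonality defect $\Psi$. If $(2N+1)\sqrt\Psi\le1$, such a projection is within relative distance $O(N\sqrt\Psi\log 2n)$ of a linear orthogonal projection. In all cases, $\Psi$ is at least $(2N+1)^{-2}$ times the squared convexity gap of the model. Explicit constructions show that the first bound is optimal up to the logarithm and the second up to a factor of 4. For a fixed dimension and Lipschitz constant, we also obtain the optimal order $N^{-2}$ for the SOR loss of piecewise affine projections onto models that are nonconvex within the cube.

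## 1. Introduction

Consider the recovery of a signal $\hat x\in\mathbb R^n$ from $m<n$ noisy linear measurements
$$y=\mathbf A\hat x+e,$$
where $\hat x$ lies in a low-dimensional model set $\Sigma$. Given a map $P:\mathbb R^n\to\Sigma$, generalized projected gradient descent (GPGD) computes
$$x_{k+1}=P(x_k)-\gamma\mathbf A^T(\mathbf AP(x_k)-y).$$
When $P$ is a trained autoencoder or denoiser, it is called a *deep projective prior*, and $\Sigma$ is its set of fixed points.

The guaranteed rate of GPGD depends on the restricted Lipschitz constant of $P$, the least $\beta$ such that $\|P(z)-x\|\le\beta\|z-x\|$ for all $z\in\mathbb R^n$ and $x\in\Sigma$. The nearest-point projection $P_\Sigma^\perp$ has $\beta\le2$ [2]. To steer a network towards $P_\Sigma^\perp$, Joundi, Traonmilin and Newson [1] introduced
$$\psi_P(z)=\frac{|\langle P(z),z-P(z)\rangle|}{\|P(z)\|\,\|z-P(z)\|},\qquad \Psi_P=\sup_{z\in\mathbb R^n}\psi_P(z),\qquad \mathcal R(P)=\mathbb E_{z\sim\mathcal U([0,1]^n)}\psi_P(z).$$
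For homogeneous models, they bound $\beta$ in terms of $\Psi_P$ and of an angular deviation $\Phi_P$ between $P$ and $P_\Sigma^\perp$. Their method, SOR, adds $\lambda\mathcal R(P)$ to the training loss. It is meant to be less restrictive than requiring a 1-Lipschitz network. They leave open whether it also controls $\Phi_P$.

Since $\Psi_{P_\Sigma^\perp}=0$ for every closed homogeneous model, one may hope to drive the regularizer to zero whatever the model. We ask how small a finite network can make it, and what becomes of the model when it is small.

### 1.1. Contributions

In Section 2.2, we show that for the usual activations, and without product or normalization layers, $\mathcal R(P)=0$ implies that $P$ is firmly nonexpansive on $[0,1]^n$. This covers both architectures of [1], for any width, depth and weights. At zero loss, SOR therefore imposes the constraint it was meant to relax.

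In Section 2.3, we prove a stable version for piecewise affine projections onto homogeneous models, with $N$ pieces per segment. The relevant quantity is $N\sqrt{\Psi_P}$. When it is small, $P$ is close to $P_\Sigma^\perp$ and $\Sigma$ is nearly convex. When it is small compared with $1/\log 2n$, $P$ is nearly linear. This gives lower bounds of order $N^{-2}$ on $\Psi_P$. Section 2.4 gives one on $\mathcal R(P)$ under a Lipschitz bound.

In Section 3, we construct projections that attain these orders. One family has a sparse model and a restricted Lipschitz constant of at most 9.

### 1.2. Related work

The restricted Lipschitz analysis of GPGD is due to [2]. It was extended to noise in [1], and to model and projection errors in [3]. These works give sufficient conditions for recovery. We know of no published lower bound on $\Psi_P$ or $\mathcal R(P)$. Firmly nonexpansive denoisers are trained on purpose in [4], with a penalty on the Jacobian.

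Continuity alone is known to obstruct best and near-best approximation [5], and to degrade the guarantees of thresholding algorithms [6]. Our obstruction is different, since the model of Section 3.2 has a continuous projection with $\Psi_P=0$. Anil, Lucas and Grosse [7] showed that norm-constrained networks with monotone 1-Lipschitz activations and unit gradient norm are linear. We constrain neither the weights nor the derivatives. The maps that arise at zero loss are rigid maps in the sense of [8], and we identify them using Ax's theorem [9].

The order $N^{-2}$ is familiar from the piecewise affine approximation of quadratic functions [10]. Our second construction replaces a circle by a polygon, as in [11]. The logarithmic stability of approximately linear maps on Euclidean spaces is classical; see [12] for quasi-isometries. Our proof of that step uses the dyadic argument of Enflo, Lindenstrauss and Pisier [13] and the Gaussian argument of Maurey [14]. The new step is the passage from the scalar condition of SOR to approximate linearity.

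## 2. Rigidity of orthogonally regularized priors

We treat exact orthogonality first, then approximate orthogonality. The proofs are in the appendices.

### 2.1. Definitions

We write $\|\cdot\|$ for the Euclidean norm and $Q=[0,1]^n$. We set $\psi_P(z)=0$ when $P(z)\in\{0,z\}$.

**Definition 2.1 (Projection).** A projection onto $\Sigma$ is a map $P:\mathbb R^n\to\Sigma$ that fixes every point of $\Sigma$. The set $\Sigma$ is homogeneous if $t\Sigma\subset\Sigma$ for all $t\in\mathbb R$.

**Definition 2.2 (Elementary network).** An activation $\sigma:\mathbb R\to\mathbb R$ is elementary if it is locally Lipschitz and, on each open interval determined by finitely many breakpoints, has the form
$$\sigma(u)=au+\rho_1(e^u)+b\log\rho_2(e^u).$$
Here $a,b\in\mathbb R$, and $\rho_1,\rho_2$ are real rational functions for which the expression is defined on that interval. An elementary network is a finite sequence of neurons $h_j=\sigma_j(u_j)$, where $\sigma_j$ is elementary and $u_j$ is affine in $z,h_1,\dots,h_{j-1}$. Its output is affine in $z$ and the neurons.

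ReLU, leaky ReLU, ELU, sigmoid, tanh and softplus are elementary. The definition allows convolutions, skip connections, linear resampling and max-pooling.

**Definition 2.3 ($N$-piece map).** A continuous map $P:\mathbb R^n\to\mathbb R^n$ is an $N$-piece map if every segment splits into at most $N$ subsegments on which $P$ is affine.

A ReLU or leaky ReLU network with hidden widths $w_1,\dots,w_\ell$ is an $N$-piece map with $N=\prod_i(w_i+1)$. Indeed, layer $i$ cuts each existing piece at most $w_i$ times.

**Definition 2.4 (Convexity gap and width).** For a homogeneous $\Sigma$, let $\Sigma^1=\{x\in\Sigma:\|x\|\le1\}$ and
$$\operatorname{gap}(\Sigma)=\sup_{c\in\operatorname{conv}\Sigma^1}\operatorname{dist}(c,\Sigma),\qquad d_m(\Sigma)=\inf_{\dim V\le m}\ \sup_{x\in\Sigma^1}\operatorname{dist}(x,V).$$

Both quantities lie in $[0,1]$. The Kolmogorov width $d_m(\Sigma)$ is the worst-case relative error of the best $m$-dimensional linear model.

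Throughout, we use the reflection $S=2P-I$. With $p=P(z)$ and $q=z-p$, we have $z=p+q$ and $S(z)=p-q$. Hence
$$\|z\|^2-\|S(z)\|^2=4\langle p,q\rangle,\qquad \big|\|z\|^2-\|S(z)\|^2\big|\le\psi_P(z)\big(\|z\|^2+\|S(z)\|^2\big).\tag{2.1}$$
In other words, SOR asks $S$ to preserve norms.

### 2.2. Networks with zero regularization loss

A general map that preserves norms can stretch distances arbitrarily. An elementary network cannot.

**Theorem 2.5.** *Let $P$ be an elementary network with $\mathcal R(P)=0$.*

1. *Near almost every point of $Q$, $S$ coincides with an orthogonal linear map. Consequently $S$ is 1-Lipschitz on $Q$, that is, $P$ is firmly nonexpansive on $Q$.*
2. *If $z\in Q$ is a nonnegative combination of fixed points of $P$ in $Q$, then $P(z)=z$.*
3. *If $P$ is a projection onto $\Sigma$, and $z\in Q$ has a nearest point $x\in\Sigma$ that lies in $Q$, then $P(z)=x$.*
4. *If $P$ fixes a dataset $X\subset Q$, and a continuous map $f:\mathbb R^n\to\mathbb R^m$ is injective on the fixed points of $P$, then $m\ge\dim\operatorname{span}X$.*

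Item 3 shows that, at zero loss and within the cube, SOR does remove the deviation from $P_\Sigma^\perp$. Item 2 gives the price: the model contains every admissible superposition of its images. In item 4, $f$ may be the measurement matrix or the encoder of an autoencoder. Neither can then have an output dimension smaller than the rank of the data.

The theorem also describes strong regularization. For a fixed elementary architecture, compare a global minimizer of the regularized training loss with the zero network. This gives $\mathcal R=O(1/\lambda)$. By Fatou's lemma, $\mathcal R$ is lower semicontinuous in the weights. Theorem 2.5 thus applies to every limit point of the minimizing weights as $\lambda\to\infty$.

### 2.3. Approximately orthogonal piecewise affine projections

The basic estimate limits how much one affine piece can enlarge an angle.

**Lemma 2.6.** *Let $[z,z']$ be a segment that avoids $0$ and splits into $N$ subsegments on which $P$ is affine. If $\psi_P\le\Psi<1$ on $[z,z']$, then*
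$$\angle\big(S(z),S(z')\big)\le\angle(z,z')+4N\arctan\sqrt\Psi .$$

Our main theorem is in the setting of [1], but makes no assumption on $\Phi_P$.

**Theorem 2.7.** *Let $P$ be an $N$-piece projection onto a homogeneous set $\Sigma\subset\mathbb R^n$. Suppose that*
$$\varepsilon:=(2N+1)\sqrt{\Psi_P}\le1 .$$

1. *For all $z\in\mathbb R^n$ and $x\in\Sigma$, $\ |\langle z-P(z),x\rangle|\le(2N\sqrt{\Psi_P}+\Psi_P)\|z\|\|x\|$.*
2. *$\operatorname{gap}(\Sigma)\le\varepsilon$.*
3. *For all $z$ and every choice of nearest point, $\|P(z)-P_\Sigma^\perp(z)\|\le2\sqrt\varepsilon\,\|z\|$.*
4. *There is a linear subspace $V$ such that, for all $z\in\mathbb R^n$,*
$$\|P(z)-P_V^\perp(z)\|\le41\,\varepsilon\log_2(2n)\,\|z\|.$$

Item 1 explains the rest. The defect $\Psi_P$ only tests the residual against the single model point $P(z)$. With few pieces, the residual must then be nearly orthogonal to the whole model, as it is for a linear subspace.

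**Corollary 2.8.** *Every $N$-piece projection $P$ onto a homogeneous set $\Sigma\subset\mathbb R^n$ satisfies*
$$\Psi_P\ge\frac{\operatorname{gap}(\Sigma)^2}{(2N+1)^2}.\tag{2.2}$$
*If some continuous map $f:\mathbb R^n\to\mathbb R^m$ is injective on $\Sigma$, then also*
$$\Psi_P\ge\left(\frac{d_m(\Sigma)}{41(2N+1)\log_2(2n)}\right)^2.\tag{2.3}$$

The hypothesis of (2.3) holds if $P$ is an autoencoder with latent dimension $m$. It also holds if an $m\times n$ matrix satisfies the restricted isometry condition of [1] on $\Sigma$. Thus a prior that compresses substantially better than every linear model has $\Psi_P\gtrsim(N\log 2n)^{-2}$.

### 2.4. A lower bound on the stochastic loss

Training acts on the average $\mathcal R(P)$ rather than the supremum $\Psi_P$. The next bound needs neither homogeneity nor idempotence.

**Theorem 2.9.** *Let $P$ be an $N$-piece map such that $S$ is $\Lambda$-Lipschitz on $Q$, with $\Lambda\ge1$. Let $c$ be a convex combination of fixed points of $P$ in $Q$, and let $\rho=\|P(c)-c\|/\sqrt n$. Then*
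$$\mathcal R(P)\ge\frac1{10N^2}\left(\frac{\rho^2}{2\Lambda^2}\right)^{n+3}.$$

## 3. Examples attaining the bounds

The projections in the two theorems below are continuous and piecewise linear. They can therefore be written as ReLU networks [15]. The letter $C$ denotes absolute constants.

### 3.1. A planar model

Let $u(\theta)=(\cos\theta,\sin\theta)$, and consider the double wedge
$$\Sigma_\alpha=\{t\,u(\theta):t\in\mathbb R,\ |\theta|\le\alpha\}.$$

**Theorem 3.1.** *For $0<\alpha\le\pi/8$ and every integer $M\ge1$, there is a $(2M+9)$-piece projection $P$ onto $\Sigma_\alpha$ with*
$$\Psi_P\le(1+C\alpha)\frac{\alpha^2}{4M^2}.$$
*It satisfies $P(u(\pi/2))=0$ and has at most $M+4$ pieces on $[u(\alpha),u(\pi/2)]$.*

Let $\alpha\to0$ and $M\to\infty$, so that $\varepsilon\le(2+o(1))\alpha$. We draw three conclusions.

- The map $S$ enlarges the angle between $u(\alpha)$ and $u(\pi/2)$ by $2\alpha$. Hence the constant 4 in Lemma 2.6 is optimal.
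- The midpoint of $u(\alpha)$ and $u(\pi-\alpha)$ gives $\operatorname{gap}(\Sigma_\alpha)\ge\sin\alpha\cos\alpha$. Hence (2.2) cannot be improved by more than a factor of 4.
- Since $u(\alpha)-u(-\alpha)=2\sin\alpha\,u(\pi/2)$, every linear map differs from $P$ by at least $\sin\alpha/(1+\sin\alpha)$ at one of these three unit vectors. Hence item 4 of Theorem 2.7 is optimal up to a factor $O(\log 2n)$.

The example extends to any $n\ge2$ by first projecting orthogonally onto a plane. This increases neither $N$ nor $\Psi_P$.

### 3.2. A sparse model

For $s\ge2$, let
$$\Sigma_0=\{(v,\mu)\in\mathbb R^s\times\mathbb R:\ v\text{ has at most one nonzero entry},\ \|v\|\le|\mu|\}.$$
This describes a patch with a mean $\mu$ and a single detail coefficient of smaller or equal size. Let $\Sigma=(\Sigma_0)^k\subset\mathbb R^n$, where $n=k(s+1)$. This model is homogeneous. Its elements are $2k$-sparse, so $4k$ generic linear measurements identify them.

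**Theorem 3.2.** *For every integer $M\ge1$, there is a $C$-Lipschitz $N$-piece projection $P$ onto $\Sigma$ with*
$$N\le Cn^2M,\qquad \Psi_P\le\frac{3}{2M^2},\qquad \beta\le9 .$$
*There is also a continuous projection onto $\Sigma$ with $\Psi_P=0$.*

The midpoint of $(e_1,1)$ and $(e_2,1)$ is at distance $1/2$ from $\Sigma_0$. By (2.2) and Theorem 3.2, the infimum of $\Psi_P$ over $N$-piece projections onto $\Sigma$ is therefore $\Theta(N^{-2})$ as $N\to\infty$ with $n$ fixed. By Theorem 2.9, the same holds for $\mathcal R(P)$ under any fixed, sufficiently large bound on the Lipschitz constant.

## 4. Discussions and limitations

- The number $N$ can grow exponentially with depth. At the level $\psi_P\approx0.2$ reported in [1], Theorem 2.7 imposes no constraint. Our results concern the limit of the method and do not contradict the gains observed with moderate regularization.
- The conclusions about the model concern exact fixed points, as does the theory of [1]. A firmly nonexpansive denoiser can still be useful on data that it does not fix.
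- Theorem 2.5 does not cover GELU, SiLU, attention or normalization layers. Some restriction is needed, as the last claim of Theorem 3.2 shows. The quantitative bounds cover piecewise affine maps only.
- Item 3 of Theorem 2.7 is relative to $\|z\|$, not to $\operatorname{dist}(z,\Sigma)$. It does not bound $\Phi_P$ or $\beta$, which are sensitive to the behavior of $P$ arbitrarily close to $\Sigma$.
- We do not know whether the logarithm in Theorem 2.7 is necessary. The constant in Theorem 2.9 is exponentially small in $n$, and we claim optimality there only for the order in $N$.

## 5. Conclusion

Orthogonality of the residual is a single scalar equation at each point, yet it is a rigid condition for finite networks. When an elementary network satisfies it exactly, the fixed points in the cube form a convex set. For piecewise affine projections onto a nonconvex homogeneous model, it can hold only to accuracy of order $N^{-2}$, and our examples attain this order. A natural next step is a quantitative version for smooth activations.

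**MSC codes.** 68T07, 47H09, 41A46, 94A08

## Appendix A. Proof of Theorem 2.5

We use the following case of [9, Theorem 3]. It is applied in the fraction field of the real analytic functions on a ball $B\subset\mathbb R^n$.

**Ax's theorem.** *If $y_1,\dots,y_r$ are analytic on $B$ and $\mathbb Q$-linearly independent modulo constants, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\operatorname{rank}(\partial y_i/\partial z_j).$$

By (2.1) and continuity, $\mathcal R(P)=0$ gives $\|S(z)\|=\|z\|$ on $Q$.

**Step 1: localization.** There is an open set of full measure on which, locally, every $u_j$ is analytic and either is constant or avoids the breakpoints of $\sigma_j$. To see this, suppose $h_1,\dots,h_{j-1}$ are analytic on an open set of full measure. On each component where $u_j$ is not constant, remove the preimage of the breakpoints, which is a relatively closed null set. Then $h_j$ is analytic on what remains.

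Fix a ball $B\subset Q$ in the final open set.

**Step 2: algebraic independence.** We process the neurons in order and maintain three objects:

- a list $Y$ of analytic functions on $B$, containing $z_1,\dots,z_n$ and $\mathbb Q$-linearly independent modulo constants;
- a sublist $Y_0$ containing none of the $z_i$;
- a field $E\supset\mathbb R$ containing $e^y$ for every $y\in Y$.

Let $W=\operatorname{span}_{\mathbb R}(z_1,\dots,z_n,Y_0)+E$. We require that $W$ contain $Y$ and all processed neurons, and that
$$|Y_0|+\operatorname{trdeg}_{\mathbb R}E\le|Y|.\tag{A.1}$$
Initially $Y=(z_1,\dots,z_n)$, $Y_0$ is empty and $E=\mathbb R(e^{z_1},\dots,e^{z_n})$.

The next preactivation $u$ belongs to $W$. If $u$ is constant, there is nothing to do. Otherwise the neuron equals $au+\rho_1(e^u)+bv$ on $B$, with $v=\log\rho_2(e^u)$.

First adjoin $e^u$ to $E$. If $u$ is a rational combination of $Y$ plus a constant, then $e^u$ is algebraic over the previous field, so the transcendence degree is unchanged. Otherwise append $u$ to $Y$. In both cases (A.1) is preserved.

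Now $\rho_1(e^u)$ and $e^v$ belong to $E$. If $v$ is a rational combination of $Y$ plus a constant, then $v\in W$. Otherwise append $v$ to both $Y$ and $Y_0$. Again (A.1) is preserved, and the neuron belongs to $W$.

At the end, the field $E(z,Y_0)$ contains $y$ and $e^y$ for all $y\in Y$. The Jacobian of $Y$ has rank $n$. Ax's theorem and (A.1) give
$$\operatorname{trdeg}_EE(z,Y_0)\ge|Y|+n-\operatorname{trdeg}_{\mathbb R}E\ge n+|Y_0|.$$
Hence $z_1,\dots,z_n$ and the elements of $Y_0$ are algebraically independent over $E$.

**Step 3: item 1.** The coordinates of $S$ lie in $W$. Thus $S=Uz+U'Y_0+\xi$ on $B$, with real matrices $U,U'$ and $\xi\in E^n$. By Step 2,
$$\|Uz+U'Y_0+\xi\|^2=\|z\|^2$$
is an identity of polynomials in $(z,Y_0)$ with coefficients in $E$. Its quadratic part gives $U'=0$ and $U^TU=I$. Its linear part gives $U^T\xi=0$. So $S(z)=Uz$ on $B$.

The map $S$ is locally Lipschitz, and its derivative has norm 1 almost everywhere on the convex set $Q$. It is therefore 1-Lipschitz on $Q$.

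**Step 4: items 2–4.** Let $z\in Q$, $p=P(z)$ and $q=z-p$. Let $x\in Q$ be a fixed point. Expanding $\|S(z)-x\|^2\le\|z-x\|^2$ and using $\|S(z)\|=\|z\|$ gives $\langle q,x\rangle\le0$. We also have $\langle q,p\rangle=0$.

If $z$ is a nonnegative combination of such points $x$, then $\|q\|^2=\langle q,z\rangle\le0$. This is item 2.

If $p\in\Sigma$ and $x$ is a nearest point to $z$ in $\Sigma$, expanding $\|z-x\|^2\le\|q\|^2$ gives
$$\|x-p\|^2\le2\langle q,x-p\rangle.\tag{A.2}$$
For $x\in Q$ the right side is nonpositive, which proves item 3.

Finally, item 2 shows that $P$ fixes $\operatorname{conv}(X\cup\{0\})$. This set has nonempty interior in $\operatorname{span}X$, so item 4 follows from invariance of domain. ∎

## Appendix B. Proof of Lemma 2.6

Let $K=\sqrt{(1+\Psi)/(1-\Psi)}$. By (2.1), every point $w$ with $\psi_P(w)\le\Psi$ satisfies
$$K^{-1}\|w\|\le\|S(w)\|\le K\|w\|.\tag{B.1}$$

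Consider one affine piece $[a,b]$. Put $\omega=\angle(a,b)<\pi$ and $\omega'=\angle(S(a),S(b))$. Choose $t>0$ so that
$$w=t\left(\frac a{\|S(a)\|}+\frac b{\|S(b)\|}\right)$$
is a convex combination of $a$ and $b$. Since $S$ is affine on $[a,b]$, the vector $S(w)$ is $t$ times a sum of two unit vectors at angle $\omega'$. Hence $\|S(w)\|=2t\cos(\omega'/2)$.

Taking the inner product of $w$ with the unit bisector of $a$ and $b$, and using (B.1), gives $\|w\|\ge2tK^{-1}\cos(\omega/2)$. Applying (B.1) at $w$ then gives
$$\cos(\omega'/2)\ge K^{-2}\cos(\omega/2).$$
We have $K^{-2}=\cos\kappa$ with $\kappa=2\arctan\sqrt\Psi<\pi/2$, and $\cos\kappa\cos(\omega/2)\ge\cos(\kappa+\omega/2)$. Therefore $\omega'\le\omega+2\kappa$.

The angles $\omega$ of the $N$ pieces add up to $\angle(z,z')$. The triangle inequality for angles concludes the proof. ∎

## Appendix C. Proofs of Theorem 2.7 and Corollary 2.8

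Write $\Psi=\Psi_P$, $\varepsilon_0=2N\sqrt\Psi+\Psi$ and $\ell_n=\log_2(2n)$. Since $\varepsilon\le1$, we have $\sqrt\Psi\le1/3$. Thus $K-1\le(K^2-1)/2\le2\Psi$.

**Item 1.** We may assume that $x$ and $z$ are nonzero. Let $\theta=\angle(z,x)$ and $\theta'=\angle(S(z),x)$. Since $S(x)=x$, Lemma 2.6 gives $\theta'\le\theta+4N\sqrt\Psi$. If $0\in[x,z]$, this holds trivially because $\theta=\pi$. By (B.1),
$$\frac{2\langle z-P(z),x\rangle}{\|z\|\|x\|}=\cos\theta-\frac{\|S(z)\|}{\|z\|}\cos\theta'\le4N\sqrt\Psi+K-1\le2\varepsilon_0 .$$
The same bound applies to $-x\in\Sigma$.

**Item 2.** Let $c\in\operatorname{conv}\Sigma^1$ with $\rho=\operatorname{dist}(c,\Sigma)>0$, and let $H>0$. The map
$$z\mapsto c+H\frac{c-P(z)}{\|c-P(z)\|}$$
is continuous and sends the closed ball of center $c$ and radius $H$ into itself. By Brouwer's theorem it has a fixed point $z$.

Put $p=P(z)$, $d=\|c-p\|\ge\rho$ and $u=(c-p)/d$. Then $z-p=(H+d)u$. By convexity, item 1 gives $\langle z-p,c\rangle\le\varepsilon_0\|z\|\le\varepsilon_0(H+1)$. The definition of $\Psi$ gives $|\langle u,p\rangle|\le\Psi\|p\|\le\Psi(1+d)$. Hence
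$$d=\langle u,c\rangle-\langle u,p\rangle\le\varepsilon_0(1+1/H)+\Psi(1+d).$$
Letting $H\to\infty$ yields $(1-\Psi)\rho\le\varepsilon_0+\Psi$. Since $\rho\le1$, we get $\rho\le2N\sqrt\Psi+3\Psi\le\varepsilon$.

**Item 3.** For any $z$, with $p=P(z)$ and $q=z-p$,
$$\|z\|^2\ge\|p\|^2+\|q\|^2-2\Psi\|p\|\|q\|\ge(1-\Psi^2)\|p\|^2.$$
Moreover $\varepsilon_0\le\varepsilon\sqrt{1-\Psi^2}$, because $(2N+1)(1-\Psi^2)\ge2N+1-\Psi^{3/2}\ge2N+\sqrt\Psi$. Item 1 therefore gives, for all $z,z'$,
$$|\langle z-P(z),P(z')\rangle|\le\varepsilon\|z\|\|z'\|.\tag{C.1}$$
A nearest point $x$ to $z$ satisfies $\|x\|\le\|z\|$, by homogeneity. Combining (A.2) with (C.1) for $z'=x$ and $z'=z$ gives $\|x-p\|^2\le4\varepsilon\|z\|^2$.

**Item 4.** We proceed in four steps.

*Step 1: $P$ is almost symmetric and almost additive.* Exchanging $z$ and $z'$ in (C.1) and subtracting gives
$$|\langle P(z),z'\rangle-\langle z,P(z')\rangle|\le2\varepsilon\|z\|\|z'\|.\tag{C.2}$$
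Testing against unit vectors $z'$, we deduce that
$$\sum_ia_iz_i=0\quad\Longrightarrow\quad\Big\|\sum_ia_iP(z_i)\Big\|\le2\varepsilon\sum_i|a_i|\|z_i\|.\tag{C.3}$$

*Step 2: a dual estimate, following [13, 14].* Let $u_i,w_i$ be unit vectors and $\lambda_i\ge0$, for $1\le i\le2^j$. Suppose that $\sum\lambda_i=1$ and $\sum\lambda_iw_iu_i^T=0$. We claim that
$$\sum_i\lambda_i\langle P(u_i),w_i\rangle\le5(j+1)\varepsilon.\tag{C.4}$$

Let $g_i\sim\mathcal N(0,\lambda_i)$ be independent, and let $F(z)=(P(z)-P(-z))/2$. For a dyadic block $J$ of indices, put $Z_J=\sum_{i\in J}g_iu_i$. Define
$$D_{\{i\}}=F(g_iu_i)-g_iP(u_i),\qquad D_J=F(Z_J)-F(Z_{J'})-F(Z_{J''}),$$
where $J',J''$ are the two halves of $J$. By (C.3),
$$\|D_{\{i\}}\|\le4\varepsilon|g_i|,\qquad \|D_J\|\le2\varepsilon(\|Z_J\|+\|Z_{J'}\|+\|Z_{J''}\|).$$
Since $2(1+\sqrt2)<5$, both cases give $\mathbb E\|D_J\|^2\le25\varepsilon^2\sum_{i\in J}\lambda_i$.

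For blocks of a given size, the $D_J$ are independent. They are centered because they are odd functions of the $g_i$. Their sum thus has $L^2$ norm at most $5\varepsilon$. Summing over the $j+1$ sizes, with $Z=\sum_ig_iu_i$, gives
$$\Big\|F(Z)-\sum_ig_iP(u_i)\Big\|_{L^2}\le5(j+1)\varepsilon .$$

Let $Z'=\sum_ig_iw_i$, so that $\mathbb E\|Z'\|^2=1$. The vectors $Z$ and $Z'$ are jointly Gaussian with zero cross-covariance, hence independent. So $\mathbb E\langle F(Z),Z'\rangle=0$. The left side of (C.4) equals $\mathbb E\langle\sum_ig_iP(u_i),Z'\rangle$, and the Cauchy–Schwarz inequality proves the claim.

*Step 3: a linear approximation.* Let $\mathcal K\subset\mathbb R\times\mathbb R^{n\times n}$ be the convex hull of the pairs $(\langle P(u),w\rangle,wu^T)$ over unit vectors $u,w$. It is compact and contains the origin. The minimax theorem gives
$$\min_T\max_{\|u\|=1}\|P(u)-Tu\|=\min_T\max_{(t,G)\in\mathcal K}\big(t-\langle T,G\rangle\big)=\max\{t:(t,0)\in\mathcal K\}.$$
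By Carathéodory's theorem, each point of $\mathcal K$ is a convex combination of $n^2+2$ such pairs. We apply (C.4) with $j=\lceil\log_2(n^2+2)\rceil$, padding with zero weights. Since $j+1\le3\ell_n$, the minimum is at most $15\varepsilon\ell_n$.

By (C.3), $\|P(tu)-tP(u)\|\le4\varepsilon t$ for $t\ge0$ and unit $u$. A minimizer $T$ therefore satisfies $\|P(z)-Tz\|\le19\varepsilon\ell_n\|z\|$ for all $z$.

*Step 4: rounding to a projection.* By (C.2), $\|P(z)-T^Tz\|\le(19\ell_n+2)\varepsilon\|z\|$. The symmetric matrix $T_0=(T+T^T)/2$ thus satisfies
$$\|P(z)-T_0z\|\le20\varepsilon\ell_n\|z\|.$$
Let $v$ be a unit eigenvector of $T_0$ with eigenvalue $\tau$. Then $|2\tau-1|$ is within $40\varepsilon\ell_n$ of $\|S(v)\|$, which is within $2\Psi$ of 1 by (B.1). So $\tau$ is within $21\varepsilon\ell_n$ of $\{0,1\}$.

Let $V$ be spanned by the eigenvectors with $\tau>1/2$. Then $\|T_0-P_V^\perp\|\le21\varepsilon\ell_n$, and item 4 follows. ∎

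**Proof of Corollary 2.8.** Inequality (2.2) is item 2 if $\varepsilon\le1$, and is trivial otherwise.

For (2.3), we may assume that $\eta=41\varepsilon\ell_n<1$. Let $V$ be given by item 4. If $\dim V>m$, the Borsuk–Ulam theorem gives a unit vector $z\in V$ with $f(P(z))=f(P(-z))$. Then $P(z)=P(-z)$, contradicting $\|P(z)-P(-z)\|\ge2-2\eta>0$. So $\dim V\le m$. Item 4 applied on $\Sigma^1$ now gives $d_m(\Sigma)\le\eta$. ∎

## Appendix D. Proof of Theorem 2.9

Assume $\rho>0$ and set $h=\rho^2/(2\Lambda^2)$. Write $c=\sum\lambda_ix_i$ with fixed points $x_i\in Q$. Then
$$\sum_i\lambda_i\big(\|S(c)-x_i\|^2-\|c-x_i\|^2\big)=\|S(c)-c\|^2=4\rho^2n .$$
So one of these points, say $x$, satisfies $\|S(c)-x\|^2-\|c-x\|^2\ge4\rho^2n$. Both norms are at most $\Lambda\sqrt n$. It follows that $h\le1/8$ and
$$\|S(c)-x\|\ge\|c-x\|+4h\Lambda\sqrt n .$$

For $\xi\in Q$, consider the segment $z_t=(1-h)((1-t)x+tc)+h\xi$, $0\le t\le1$, which lies in $Q$. Its endpoints are within $h\sqrt n$ of $x$ and $c$. Hence
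$$\|S(z_1)-S(z_0)\|\ge\|z_1-z_0\|+2h\Lambda\sqrt n .$$

Split it into at most $N$ affine pieces. Let piece $i$ have parameter length $t_i$, length $l_i$ and image length $l_i'$ under $S$. Put $\delta_i=(l_i'-l_i)_+$. Then $\sum\delta_i\ge2h\Lambda\sqrt n$ and $\delta_i\le\Lambda\sqrt n\,t_i$.

On piece $i$, reparametrized by $[0,1]$, the function $G(t)=\|S(z_t)\|^2-\|z_t\|^2$ is a quadratic polynomial. Its leading coefficient $l_i'^2-l_i^2$ has absolute value at least $\delta_i^2$. A monic quadratic has $L^1([0,1])$ norm at least $1/16$, as one sees by integrating it against the function equal to $-1$ on $[1/4,3/4]$ and $1$ elsewhere. By Hölder's inequality,
$$\int_0^1|G|\,dt\ge\sum_i\frac{t_i\delta_i^2}{16}\ge\sum_i\frac{\delta_i^3}{16\Lambda\sqrt n}\ge\frac{(2h\Lambda\sqrt n)^3}{16\Lambda\sqrt n\,N^2}=\frac{h^3\Lambda^2n}{2N^2}.$$

On $Q$ we have $\|S(z)\|\le\|x\|+\Lambda\|z-x\|\le2\Lambda\sqrt n$. So (2.1) gives $|G(t)|\le5\Lambda^2n\,\psi_P(z_t)$, and
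$$\int_0^1\psi_P(z_t)\,dt\ge\frac{h^3}{10N^2}.$$

Now take $\xi$ uniform in $Q$. For each $t$, the point $z_t$ is uniform in a subcube of $Q$ of volume $h^n$. Thus $\mathbb E\,\psi_P(z_t)\le h^{-n}\mathcal R(P)$, which gives $\mathcal R(P)\ge h^{n+3}/(10N^2)$. ∎

## Appendix E. Proof of Theorem 3.1

Let $z_0=u(\pi/4)$. For $0\le j\le M$, let $w_j$ be the orthogonal projection of $z_0$ onto the line spanned by $u(\alpha(1-j/M))$. These points lie on the circle with diameter $[0,z_0]$, and consecutive ones are at distance $\sin(\alpha/M)$.

Put $D=\frac14\sin^2(\alpha/M)$. Every $w\in[w_j,w_{j+1}]$ satisfies
$$\langle w,z_0-w\rangle=\tfrac14-\|w-z_0/2\|^2\in[0,D],\qquad \|w\|^2=\tfrac12+O(\alpha).$$

Consider the polygonal path with the $M+3$ vertices
$$w_0,\ (1+D)w_0,\ (1+D)w_1,\ \dots,\ (1+D)w_M,\ w_M .$$
Each of its points has the form $p=tw$, with $w$ as above and $1\le t\le1+D$. Moreover, either $t=1+D$ or $w$ lies on the circle. In both cases,
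$$|\langle p,z_0-p\rangle|=t\,\big|\langle w,z_0-w\rangle-(t-1)\|w\|^2\big|\le\big(\tfrac12+O(\alpha)\big)D .$$
Since $\|p\|\|z_0-p\|=\frac12+O(\alpha)$, and this product is bounded away from zero, we obtain
$$\frac{|\langle p,z_0-p\rangle|}{\|p\|\|z_0-p\|}\le(1+O(\alpha))D .\tag{E.1}$$

For a small $\eta>0$, define $P$ in the first quadrant according to the polar angle $\theta$.

- For $\theta\le\alpha$, $P$ is the identity.
- For $\alpha\le\theta\le\pi/4$, $P$ is the orthogonal projection onto the line spanned by $u(\alpha)$.
- For $\theta\ge\pi/4+\eta$, $P$ is the orthogonal projection onto the horizontal axis.
- The remaining sector is divided into $M+2$ equal sectors, and $P$ is linear on each. It sends the $M+3$ boundary unit vectors to the successive vertices of the path. The last vertex is replaced by $(\cos(\pi/4+\eta),0)$ to ensure continuity.

Extend $P$ to the plane so that it commutes with the reflections in both axes. This gives a continuous projection onto $\Sigma_\alpha$, with $P(u(\pi/2))=0$.

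Outside the thin sectors, $\psi_P=0$. Inside them, the supremum of $\psi_P$ tends, as $\eta\to0$, to the maximum of the left side of (E.1) along the path. For $\eta$ small enough, we thus have $\Psi_P\le(1+C\alpha)\alpha^2/(4M^2)$.

The linear regions are delimited by $2(M+4)$ lines through the origin, so a segment has at most $2M+9$ pieces. The interior of the segment $[u(\alpha),u(\pi/2)]$ crosses $M+3$ of these lines. ∎

## Appendix F. Proof of Theorem 3.2

**Step 1: a polygonal norm.** Let $\Gamma\subset\mathbb R^2$ be the union of the two axes and the two diagonals. Put $\theta_j=\frac\pi8(j/M)^2$ for $0\le j\le M$. Let $\nu$ be the norm whose unit ball is the polygon with vertices $u(l\pi/4\pm\theta_j)$, $l\in\mathbb Z$. We claim that
$$0\le D(w):=\nu(w)^2-\|w\|^2\le\frac{\|w\|\operatorname{dist}(w,\Gamma)}{2M^2}.\tag{F.1}$$
By symmetry and homogeneity, we may take $w=u(\theta)$ with $\theta\in[\theta_j,\theta_{j+1}]$. The equation of the corresponding edge gives
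$$D(w)=\frac{\sin(\theta-\theta_j)\sin(\theta_{j+1}-\theta)}{\cos^2((\theta_{j+1}-\theta_j)/2)} .$$
The arithmetic–geometric mean inequality gives
$$(\theta-\theta_j)(\theta_{j+1}-\theta)\le\theta\big(\sqrt{\theta_{j+1}}-\sqrt{\theta_j}\big)^2=\frac{\pi\theta}{8M^2}.$$
Since $\theta\le1.03\sin\theta$ on $[0,\pi/8]$ and $\cos^2(\pi/16)>0.96$, (F.1) follows.

**Step 2: the projection on one block.** Let $z=(v,\mu)$. Let $a=|v_i|$ and $b$ be the largest and second largest of the $|v_j|$. Define
$$f=\min\{a,\ 2(a-b),\ (2|\mu|-a)_+\}\in[0,a],\qquad r=2f-a .$$
Let $\mu'\ge0$ solve
$$\nu(r,\mu')=\nu(a,|\mu|).$$
The upper boundary of the polygon is the graph of an even, concave, piecewise affine function $\varphi$ on $[-1,1]$, with $\varphi(\pm1)=0$. So the solution is unique and continuous in $z$. It equals $\lambda\varphi(r/\lambda)$, where $\lambda=\nu(a,|\mu|)$, and is $0$ if $\lambda=0$. Since $|r|\le a$, we have $\mu'\ge|\mu|$. Set
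$$P(z)=\big(\operatorname{sign}(v_i)f\,e_i,\ g\big),\qquad g=\operatorname{sign}(\mu)\frac{|\mu|+\mu'}2 .$$

This map is continuous, because $f=0$ when $a=b$, and $f=\mu'=0$ when $\mu=0$. It takes values in $\Sigma_0$ because $f\le|\mu|\le|g|$. On $\Sigma_0$ we have $f=a$ and $g=\mu$, so $P$ is a projection.

**Step 3: orthogonality.** Put $p=P(z)$, $q=z-p$, $w=(a,|\mu|)$ and $w'=(r,\mu')$. Up to signs, $S(z)$ is obtained from $z$ by replacing the pair $w$ by $w'$. Since $\nu(w)=\nu(w')$, (2.1) gives
$$4\langle p,q\rangle=\|w\|^2-\|w'\|^2=D(w')-D(w).$$
This vanishes if $f\in\{0,a\}$.

Suppose $0<f<a$. Then $a<2|\mu|$, so $\|w\|$ and $\|w'\|$ are at most $\nu(w)\le a+|\mu|\le3\|p\|$. We also have $\operatorname{dist}(w,\Gamma)\le2\|q\|$, by the following two cases.

- If $f=2(a-b)$, then $\operatorname{dist}(w,\Gamma)\le a<2b\le2\|q\|$.
- If $f=2|\mu|-a$, then $\operatorname{dist}(w,\Gamma)\le a-|\mu|=(a-f)/2\le\|q\|$.

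Next, $w-w'=2(a-f,\ |\mu|-|g|)$ has norm at most $2\|q\|$. Hence $\operatorname{dist}(w',\Gamma)\le4\|q\|$. By (F.1), both $D(w)$ and $D(w')$ lie in $[0,\,6\|p\|\|q\|/M^2]$. Therefore $\psi_P(z)\le3/(2M^2)$.

Using the Euclidean norm instead of $\nu$ gives a continuous projection with $\psi_P\equiv0$.

**Step 4: Lipschitz constants.** If $a\ge2|\mu|$, then $P(z)=(0,\mu)$. Otherwise $w$ and $w'$ make an angle at most $\arctan2<3\pi/8$ with the vertical axis. The edges of the polygon in that sector have slope at most $\tan(3\pi/8)<5/2$ in absolute value.

Consequently the partial derivatives of $\lambda\varphi(r/\lambda)$ are bounded there by an absolute constant. So $P$ is $C$-Lipschitz. The same slope bound gives
$$|g-\mu|=\tfrac12(\mu'-|\mu|)\le\tfrac54(a-r)=\tfrac52(a-f).$$

Let $d=\operatorname{dist}(z,\Sigma_0)$. We have $d^2\ge\sum_{j\ne i}v_j^2\ge b^2$ and $d\ge(a-|\mu|)/\sqrt2$. Thus
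$$a-f\le\max\{0,\ 2b-a,\ 2(a-|\mu|)\}\le2\sqrt2\,d .$$
It follows that $\|q\|^2\le d^2+8d^2+50d^2\le(8d)^2$.

**Step 5: number of pieces.** A segment splits into $O(s^2)$ subsegments on whose interiors $i$ and the signs can be taken constant, and on which $a$, $b$, $|\mu|$ and $f$ are affine. On each of them, $\lambda$ is convex with $O(M)$ affine pieces.

The function $\lambda\varphi(r/\lambda)$ is linear in $(r,\lambda)$ on each cone $c_j\lambda\le r\le c_{j+1}\lambda$, where the $c_j$ are the $O(M)$ abscissas of the vertices. Each function $r-c_j\lambda$ is convex or concave along the subsegment, so its zero set has at most two components. Hence $P$ has $O(s^2M)$ pieces on the whole segment.

**Step 6: the product.** Apply $P$ to each of the $k$ blocks. The Cauchy–Schwarz inequality preserves the bound on $\Psi_P$. The Lipschitz bound and the inequality $\|z-P(z)\|\le8\operatorname{dist}(z,\Sigma)$ follow by summing squares. For $x\in\Sigma$, we get
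$$\|P(z)-x\|\le\|P(z)-z\|+\|z-x\|\le9\|z-x\|.$$
The number of pieces on a segment is $O(ks^2M)=O(n^2M)$. ∎
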